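# What Does an Infimum-Based Confidence Band Validate? Exact Size and Optimality in Event Study Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Liebl (2025) validate a reference band for pre-treatment event study coefficients by checking that it contains an infimum-based confidence band. This rule does not control size for the claim that every coefficient lies in the reference band. We determine exactly which weighted averages of the coefficients it does validate. On a fixed window that excludes the reference period there is exactly one, determined by the conditional law of the location of a Gaussian minimum. On a continuous window that reaches the reference period, with smooth errors, there is none. With $k\to\infty$ periods and weakly dependent stationary errors, we obtain a closed formula for the size that is uniform over all weights. In this limit the rule validates all averages over $m$ periods if and only if $\log(k/m)=o(\sqrt{\log k})$. If also $m/k\to0$, it is asymptotically most powerful for this claim against every continuous local alternative at an edge of the band, whereas the power of the pointwise band tends to zero.

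## 1 Introduction

Insignificant pre-treatment coefficients are weak support for a Difference-in-Differences (DiD) design (Roth, 2022). Equivalence tests reverse the burden of proof, so that the data must show the coefficient curve $\beta$ to lie inside a reference band. The band can then be carried into the post-treatment period, in the spirit of Rambachan and Roth (2023).

Fang and Liebl (2025) build such a test into the event study plot. Their confidence band takes its critical value from the *infimum* of the standardized estimation error. The reference band is declared valid if it contains this confidence band. The infimum-based band is tighter than the pointwise band of Fogarty and Small (2014) and therefore validates more often.

The critical value is calibrated for a curve that runs along an edge of the reference band at all times. A curve that touches the edge only once also belongs to the null hypothesis, and for such curves the size control asserted in Corollary 3.3 of Fang and Liebl (2025) fails. With 19 coefficients and serially uncorrelated errors, for example, the nominal 5% test has asymptotic size 50%. This raises the question of what a successful validation does establish. We answer it for all weighted averages of $\beta$, in three parts.

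First, on a fixed window that excludes the reference period, the band validates **exactly one** weighted average. The weights are determined by the error covariance and need not be close to uniform. For each one-sided test, no stronger conclusion holds at all noise levels.

Second, if a continuous window reaches the reference period and the errors are smooth, the band validates **no** average over the remaining times. The weights that it would need have an atom at the reference period, where $\beta$ is zero by normalization.

Third, in long panels with weakly dependent errors the band validates **all sufficiently diffuse** averages. With $k$ coefficients and standardized weights $\nu$, its size is

$$
\Phi\Big(\sqrt{2\log k}-\sum_{j=1}^k\nu_j\sqrt{2\log(1/\nu_j)}-z_{1-\alpha}\Big)+o(1),
$$

uniformly in $\nu$. In particular, the band certifies the average over the worst periods, even if their share of the window tends slowly to zero. For this claim it attains the power envelope.

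The literature on equivalence tests in DiD fixes a hypothesis and then constructs a test for it. Dette and Schumann (2024) treat the maximum, mean and root mean square of the pre-treatment coefficients, and Heinrichs and Schumann (2026) extend these tests to curve-valued outcomes. Dette and Kokot (2021) treat the maximum deviation for functional data. We start from the test and identify its hypothesis.

The closest precedent is the literature on conjunction inference. Friston et al. (1999) calibrated a minimum statistic under the global null, and Nichols et al. (2005) objected that rejection does not show all effects to be present. The size failure above is an instance of their objection. Friston et al. (2005) and Benjamini and Heller (2008) read such tests as lower bounds on the *number* of effects; see Liu and Lin (2026) for recent work on these partial conjunction hypotheses. On that reading, each side of the infimum-based band certifies only that at least one coefficient is on the correct side of an edge. Our first result strengthens this to the best possible scale-free conclusion, for general covariances and in continuous time. Our third shows that, with a shared reference period, the same critical value asymptotically certifies all but a vanishing fraction of the coefficients.

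Several of our tools are classical. Log-concavity of Gaussian probabilities is due to Prékopa (1973) and Borell (1974), and gradients of such probabilities are familiar from chance-constrained optimization (Prékopa, 1995). For exchangeable vectors, the validity half of our first result also follows from Marshall and Olkin (1974). Chakrabarty and Samorodnitsky (2018) study the location of high Gaussian minima. Our dependence condition is that of Berman (1964), and the sum in the size formula is of the kind found in the theory of majorizing measures (Talagrand, 2021).

Section 2 treats fixed windows and Section 3 long pre-treatment periods. Section 4 gives two exact examples, and Section 5 discusses scope. Derivations and proofs are in the Appendix.

## 2 Theory and Methods

### 2.1 Model and Hypotheses

We use the model of Fang and Liebl (2025),

$$
Y_i(t)=\beta(t)D_i+\lambda_i+\phi(t)+\varepsilon_i(t),\qquad i=1,\dots,n.
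$$

On $[-T_{pre},-1]$, the DiD parameter $\beta$ ranges over the $C^2$ functions with $\beta(-1)=0$. Let $\widehat\beta_n$ be the two-way fixed effects estimator and $\widehat\sigma_n/\sqrt n$ its standard error. The validation window $\mathcal T\subset[-T_{pre},-1]$ is a finite grid or a compact interval. The reference band has fixed $C^2$ edges $\Delta_\ell<\Delta_u$. Given a critical value $\widehat u_n$, the test rejects when

$$
\Delta_\ell<\widehat\beta_n-\widehat u_n\widehat\sigma_n/\sqrt n
\quad\text{and}\quad
\widehat\beta_n+\widehat u_n\widehat\sigma_n/\sqrt n<\Delta_u. \tag{1}
$$

Inequalities between functions are required to hold at every $t\in\mathcal T$.

For a probability measure $w$ on $\mathcal T$, consider the hypothesis

$$
H_0(w):\quad \int\beta\,dw\le\int\Delta_\ell\,dw\quad\text{or}\quad\int\beta\,dw\ge\int\Delta_u\,dw .
$$

For a family $\mathcal W$ of such measures, let $H_0(\mathcal W)=\bigcup_{w\in\mathcal W}H_0(w)$. Let $\operatorname{Size}_n(\mathcal W)$ be the supremum of the probability of (1) over $\beta\in H_0(\mathcal W)$.

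Fix $\alpha\in(0,1)$ and write $z=\Phi^{-1}(1-\alpha)$ and $\bar\Phi=1-\Phi$. The test *validates* $\mathcal W$ if $\limsup_n\operatorname{Size}_n(\mathcal W)\le\alpha$. The claim that $\beta$ stays inside the reference band at all times corresponds to the family of all point masses.

### 2.2 Assumptions

**(1) Sampling.** Let $Z_n=\sqrt n(\widehat\beta_n-\beta)$. The law of $(Z_n,\widehat\sigma_n,\widehat u_n)$ does not depend on $\beta$. It converges weakly in $C(\mathcal T)^2\times\mathbb R$ to that of $(Z,\sigma,u)$, where $Z$ is centered Gaussian with variance function $\sigma^2$ and $u$ is a constant.

**(2) Non-degeneracy.** $Z=\sigma G$ for a continuous centered Gaussian process $G$ with unit variance. Moreover:

- **(2.a)** $\operatorname{Cov}(G(s),G(t))<1$ for $s\ne t$.
- **(2.b)** There is a standard normal $\xi$, jointly Gaussian with $G$, such that $h(t):=\operatorname{Cov}(\xi,G(t))>0$ on $\mathcal T$.

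**(3) Window.** We consider two scenarios.

- **(3.a)** $-1\notin\mathcal T$ and $\sigma>0$ on $\mathcal T$.
- **(3.b)** $\mathcal T=[-T_{pre},-1]$, $\sigma$ vanishes exactly at $-1$, and $\Delta_\ell(-1)<0<\Delta_u(-1)$. For some $p,c>0$ and a standard normal $\eta$ jointly Gaussian with $G$,
$$
G(t)-G(-1)=O(|t+1|^p)\ \text{a.s.},\quad \operatorname{Cov}(\eta,G(-1))=0,\quad \operatorname{Cov}(\eta,G(t))\ge c|t+1|^p .
$$

Assumption (1) combines the central limit theorem with consistency of the standard errors and the critical value. It is meant for the estimator on a grid and for fully observed curves. In both cases the estimation errors and residuals are free of $\beta$.

On a grid, Assumption (2) holds whenever the covariance matrix is nonsingular. The conditions on $G$ in (2) and (3.b) hold with $p=1$ if $Z$ has $C^2$ paths and its Cameron–Martin space contains $t+1$ and $(t+1)^2$. They hold with $p=2$ for the natural cubic spline interpolant of a nonsingular Gaussian vector. Appendix A.2 verifies both cases.

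### 2.3 The Validated Average

For $\mu\in C(\mathcal T)$ and a probability measure $\nu$ on $\mathcal T$, define

$$
F_u(\mu)=P(G+\mu>u),\qquad S(\nu,u)=\sup\Big\{F_u(\mu):\mu\in C(\mathcal T),\ \int\mu\,d\nu\le0\Big\}.
$$

Thus $F_u(\mu)$ is the rejection probability of the lower one-sided test in the Gaussian model, at the standardized gap $\mu=\sqrt n(\beta-\Delta_\ell)/\sigma$. The pointwise band uses $u=z$. The infimum-based band uses the unique solution $u^{\inf}$ of $F_u(0)=\alpha$.

The central object is the measure

$$
\nu^*(A)=P\big(\operatorname{argmin}G\in A\ \big|\ \min G=u^{\inf}\big). \tag{2}
$$

It records where the confidence band touches the edge when validation only just succeeds. Lemma A.1 constructs the version of this conditional law that is continuous in the level. Let $\kappa>0$ be the density of $\min G$ at $u^{\inf}$ divided by $\alpha$, and write $G(\nu)=\int G\,d\nu$.

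**Theorem 2.1 (Exact Null Hypothesis of the One-Sided Test).** Under Assumption (2), with $u=u^{\inf}$, the following hold for every $\mu\in C(\mathcal T)$ and every probability measure $\nu$.

(a) $F_u(\mu)\le\alpha\exp\big(\kappa\int\mu\,d\nu^*\big)$.

(b) $F_u(s\mu)\le\alpha$ for all $s>0$ if and only if $\int\mu\,d\nu^*\le0$.

(c) $S(\nu,u)=\alpha$ if and only if $\nu=\nu^*$. Moreover,
$$
S(\nu,u)\ge\alpha\exp\Big(\tfrac{\kappa^2}{2}\operatorname{Var}\big(G(\nu^*)\mid G(\nu)\big)\Big).
$$

Changing the sample size or the noise level multiplies $\mu$ by a constant. Part (b) therefore identifies the largest hypothesis about $\beta$, linear or not, for which the one-sided test has level $\alpha$ at every noise level.

The next theorem passes to the feasible two-sided test. For weights $w$, let $\nu_w(dt)=\sigma(t)w(dt)/\int\sigma\,dw$ be the corresponding standardized weights.

**Theorem 2.2 (Exact Asymptotic Size).** Under Assumptions (1), (2) and (3.a), for every nonempty family $\mathcal W$,

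$$
\lim_{n\to\infty}\operatorname{Size}_n(\mathcal W)=\sup_{w\in\mathcal W}S(\nu_w,u).
$$

**Corollary 2.1 (Exactly One Average).** Under the assumptions of Theorem 2.2 with $u=u^{\inf}$, the test validates $w$ if and only if $w=w^*$, where

$$
w^*(dt)\propto\nu^*(dt)/\sigma(t).
$$

For the family of all point masses its asymptotic size is $\bar\Phi(u^{\inf})$. This exceeds $\alpha$ whenever $\mathcal T$ has more than one point.

The simulation in Section 4.3 of Fang and Liebl (2025) places $\beta$ on the edge throughout the window. This corresponds to $\mu=0$, which explains why it shows no over-rejection.

On a grid of $k$ periods, let $\mathcal W_m$ consist of the uniform distributions on all subsets of $m$ periods. Rejecting $H_0(\mathcal W_m)$ asserts that even the average over the $m$ worst periods lies inside the reference band.

**Corollary 2.2 (From Counts to Averages).** Under the assumptions of Theorem 2.2, suppose that $\mathcal T$ is a grid and $Z$ is exchangeable. Then

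$$
\lim_{n\to\infty}\operatorname{Size}_n(\mathcal W_m)=P(G_1>u,\dots,G_m>u).
$$

Setting the right side equal to $\alpha$ gives the partial conjunction critical value. That value is designed to certify that fewer than $m$ coefficients reach or cross a given edge. By Corollary 2.2 it certifies, at no extra cost, the stronger statement about the average of the $m$ worst coefficients.

### 2.4 Windows That Reach the Reference Period

When only differential trends are of concern, Fang and Liebl (2025) validate over the whole interval $[-T_{pre},-1]$. This changes the answer.

**Theorem 2.3 (No Average Is Validated).** Under Assumptions (2) and (3.b), with $u=u^{\inf}$, the following hold.

(a) $\nu^*(\{-1\})>0$.

(b) For every continuous $d$ with $d(-1)>0$, we have $P(Z+sd>u\sigma)>\alpha$ for all sufficiently small $s>0$.

(c) If Assumption (1) also holds, then $\liminf_n\operatorname{Size}_n(\{w\})>\alpha$ for every $w$ with $w(\{-1\})=0$.

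The gap $d=\beta-\Delta_\ell$ always satisfies $d(-1)>0$, because $\beta(-1)=0$. By (b), however far $\beta$ falls below the reference band elsewhere, the one-sided test rejects with probability above $\alpha$ at some noise level. Part (c) excludes weight on $-1$ because such weight would only mix a known inequality into the claim.

## 3 Long Pre-Treatment Periods

We now take the grid $\mathcal T=\{-1-j:j=1,\dots,k\}$, indexed by the lag $j$, and study the limit in Theorem 2.2 as $k\to\infty$. Suppose that the errors are covariance stationary with the same autocorrelations in both groups. In suitable units,

$$
Z_j=e_j-e_0,\qquad \sigma_j^2=2(1-r_j), \tag{3}
$$

where $(e_j)$ is a centered stationary Gaussian sequence with unit variance and autocorrelations $r_j$.

**(4) Weak dependence.** Equation (3) holds and $r_j\log j\to0$.

This covers all stationary ARMA errors, as well as long-memory errors with polynomially decaying correlations. The covariance matrices are then nonsingular (Brockwell and Davis, 1991, Proposition 5.1.1), so Assumptions (2) and (3.a) hold for every $k$. Write $u_k$ for $u^{\inf}$.

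### 3.1 Size

For a probability vector $\nu$, define the concentration index

$$
\Gamma_k(\nu)=\sqrt{2\log k}-\sum_{j:\,\nu_j>0}\nu_j\sqrt{2\log(1/\nu_j)} .
$$

It ranges from $0$ for uniform weights to $\sqrt{2\log k}$ for a point mass.

**Theorem 3.1 (Uniform Size Formula).** Under Assumption (4), as $k\to\infty$,

$$
\sqrt2\,u_k=z-\sqrt{2\log k}+o(1)
\qquad\text{and}\qquad
\sup_\nu\big|S(\nu,u_k)-\Phi(\Gamma_k(\nu)-z)\big|\to0 .
$$

The formula depends neither on the autocorrelations nor on how the weights are arranged in time. It yields a sharp threshold.

**Corollary 3.1 (Resolution of the Band).** Under Assumption (4), uniformly in $1\le m\le k$,

$$
\sup_{w\in\mathcal W_m}S(\nu_w,u_k)=\Phi\big(\sqrt{2\log k}-\sqrt{2\log m}-z\big)+o(1).
$$

This tends to $\alpha$ if and only if $\log(k/m)=o(\sqrt{\log k})$. If $\log(k/m)/\sqrt{2\log k}\to c\in[0,\infty]$, it tends to $\Phi(c-z)$.

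The reason is the shared reference period. The minimum of $e_j$ over many lags is almost deterministic, and it barely moves when most of the lags are discarded. The randomness that remains comes from $e_0$, which is common to all coefficients.

### 3.2 Optimality

Consider local alternatives $\beta=\Delta_\ell+d/\sqrt n$ at the lower edge; the upper edge is symmetric. As $n\to\infty$, the vector $\sqrt n(\widehat\beta_n-\Delta_\ell)$ converges in law to $U=d+Z$, and (1) reduces to $U>u_k\sigma$. In this Gaussian experiment, $H_0(\mathcal W_m)$ becomes

$$
\min_{|A|=m}\ \sum_{j\in A}d_j\le0. \tag{4}
$$

**Theorem 3.2 (Asymptotic Optimality).** Under Assumption (4), let $m/k\to0$ and $\log(k/m)=o(\sqrt{\log k})$. Let $d_j=g(j/k)$, where $g$ is continuous on $[0,1]$ and $g_0:=\min g>0$.

(a) The infimum-based test has size $\alpha+o(1)$ for (4), and its power at $d$ tends to $\Phi(g_0-z)$.

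(b) Every sequence of tests based on $U$ with size at most $\alpha+o(1)$ for (4) has power at most $\Phi(g_0-z)+o(1)$ at $d$.

(c) Every sequence of tests that reject only when $\sum_{j\in A}U_j>0$ for all $|A|=m$ has power tending to zero at $d$.

One admissible choice is $m=\lceil k/\log k\rceil$. The competitors in (b) may depend on $g$, $m$ and the covariance, while the infimum-based test uses neither $g$ nor $m$. For $\alpha\le1/2$, part (c) covers the pointwise band. It also covers the intersection-union test built from $t$-tests of all $m$-period averages. To retain power, a test must be willing to validate when some estimated averages lie outside the reference band, and the negative critical value $u_k$ does exactly this.

## 4 Examples

On a grid with nonsingular covariance, (2) reads

$$
\nu^*_j\propto P\big(G_i>u^{\inf}\text{ for all }i\ne j\ \big|\ G_j=u^{\inf}\big). \tag{5}
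$$

### 4.1 Serially Uncorrelated Errors

Let $r_j=0$ for $j\ge1$. Then $Z$ is exchangeable and $w^*$ is uniform. Among all averages, the band validates precisely the plain mean of the pre-treatment coefficients.

The event $\min G>0$ says that $e_0$ is the smallest of $k+1$ independent draws, so it has probability $1/(k+1)$. For $\alpha=0.05$, the band therefore has zero width at $k=19$ and negative width for $k>19$. At $k=19$, Corollary 2.2 gives asymptotic size $1/(m+1)$ for $\mathcal W_m$:

| Periods averaged, $m$ | 1 | 4 | 9 | 19 |
|---|---|---|---|---|
| Asymptotic size | 0.50 | 0.20 | 0.10 | 0.05 |

### 4.2 Random Walk Errors

Let $Z_j$ be a standard Gaussian random walk, so that $\sigma_j=\sqrt j$. By Sparre Andersen's theorem, it stays positive for $k$ steps with probability $q_k=\binom{2k}{k}4^{-k}$. Hence $u^{\inf}=0$ at level $\alpha=q_k$, and $q_{127}\approx0.05$.

Given $Z_j=0$, the first $j-1$ values are all positive with probability $1/j$, since exactly one cyclic shift of the increments has this property. By (5) and the Markov property,

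$$
w_j^*\propto j^{-3/2}q_{k-j}.
$$

The validated average is thus dominated by the few periods next to the reference period.

For fixed $\alpha$, the size for the plain mean tends to one as $k\to\infty$. To see this, note that $u^{\inf}\to-\infty$ by the law of the iterated logarithm. Take $d_j=K\sqrt k$ for $j\le k/2$ and $d_j=-K\sqrt k$ otherwise, so that $\sum_jd_j\le0$. Once $u^{\inf}\le-2\sqrt2K$, the event $\max_j|Z_j|<K\sqrt k$ implies $Z+d>u^{\inf}\sigma$. By Kolmogorov's inequality this event has probability at least $1-K^{-2}$, and $K$ is arbitrary. Section 3 therefore does not extend to unit-root errors.

## 5 Discussion

The meaning of an infimum-based validation depends on the window and on the serial dependence of the errors. On a short window that excludes the reference period, it is a statement about one average. The weights $w^*$ can be computed from (5), or simulated from (A.2), and reported with the plot. If a particular average is the target, its own $t$-test is the natural tool. The band has a real advantage in long, weakly dependent panels, where it controls all sufficiently diffuse averages at once and does so optimally.

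Our results have four limits. The reference band is fixed, so estimating its center from the same data needs a separate analysis. We treat nonnegative weights and not contrasts. Theorems 2.2 and 2.3(c) concern grids and fully observed curves, although Theorems 2.1 and 2.3(a, b) also cover the Gaussian limit of the spline interpolant. Finally, Section 3 lets $n\to\infty$ before $k\to\infty$, and its natural scale is $\sqrt{\log k}$. For moderate $k$, the exact sizes of Section 2 should be used.

# Appendix

## A Derivations

### A.1 The Measure (2) and the Derivative of $F_u$

We use two published facts. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). A Gaussian measure $Q$ on a separable Banach space satisfies $Q(\theta A+(1-\theta)B)\ge Q(A)^\theta Q(B)^{1-\theta}$ for open convex sets $A,B$ and $\theta\in(0,1)$ (Borell, 1974).

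Under Assumption (2), the process $R=G-\xi h$ is independent of $\xi$. Put

$$
V_u=\frac{u-R}{h}=\xi+\frac{u-G}{h},\qquad M_u=\max V_u,\qquad\tau_u=\operatorname{argmax}V_u. \tag{A.1}
$$

By (2.a), $G(s)/h(s)-G(t)/h(t)$ has positive variance for $s\neq t$. So $\tau_u$ is almost surely unique for each $u$. Define a finite nonzero measure by

$$
\Lambda_u(A)=\mathbb E\Big[\frac{\Phi'(M_u)}{h(\tau_u)}\mathbf 1\{\tau_u\in A\}\Big]. \tag{A.2}
$$

**Lemma A.1.** Under Assumption (2), the following hold.

(a) $F_u(\mu)$ is Lipschitz in $\mu$ for the supremum norm. As a function of $u$, it decreases strictly and continuously from $1$ to $0$.

(b) $\log F_u$ is concave, and $\frac{d}{ds}F_u(s\mu)\big|_{s=0}=\int\mu\,d\Lambda_u$.

(c) The pair $(\operatorname{argmin}G,\min G)$ has law $\Lambda_u(dt)\,du$, and $u\mapsto\Lambda_u$ is weakly continuous.

Consequently $\Lambda_{u^{\inf}}=\alpha\kappa\,\nu^*$.

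*Proof.* **First**, $G+\mu>u$ holds exactly when $\xi>\max(V_u-\mu/h)$. Conditioning on $R$ gives

$$
F_u(\mu)=\mathbb E\,\bar\Phi\big(\max(V_u-\mu/h)\big).
$$

Since $h$ is continuous and positive on a compact set, this proves (a).

**Second**, $F_u(\mu)$ is the Gaussian measure of the open convex set $\{f:f>u\}$ translated by $-\mu$. It is therefore log-concave. When $V_u$ has a unique maximizer, the maximizers of $V_u-s\mu/h$ converge to $\tau_u$ as $s\to0$. Hence $s\mapsto\max(V_u-s\mu/h)$ has derivative $-\mu(\tau_u)/h(\tau_u)$ at zero. Its difference quotients are bounded by $\|\mu/h\|_\infty$, so dominated convergence gives (b).

**Finally**, fix $R$. The map $u\mapsto M_u$ is an increasing bi-Lipschitz bijection of $\mathbb R$. By Fubini's theorem, for almost every $R$ the maximizer $\tau_u$ is unique for almost every $u$, and there $dM_u/du=1/h(\tau_u)$. At $\xi=M_u$ we have $G-u=h\,(M_u-V_u)$, so $G$ has minimum $u$, attained at $\tau_u$. The substitution $\xi=M_u$ now gives the joint law in (c). For each $u$, $(M_{u'},\tau_{u'})\to(M_u,\tau_u)$ almost surely as $u'\to u$, which gives weak continuity. ∎

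### A.2 Sufficient Conditions for Assumptions (2) and (3.b)

Write $x=|t+1|$. Suppose that $Z(t)=x\zeta+O(x^{1+p})$ almost surely. Suppose also that the Cameron–Martin space contains $x$ and a function $f\ge c'x^{1+p}$, with $c'>0$, such that $f/x$ increases strictly from $0$. After scaling, these two functions are the covariances of $Z$ with standard normal variables $\xi$ and $\eta$. In particular $\sigma\geq c''x$ for some $c''>0$.

An almost surely bounded centered Gaussian family has bounded variances. Hence $\sigma(t)=x\,\mathrm{sd}(\zeta)+O(x^{1+p})$ with $\mathrm{sd}(\zeta)>0$. Setting $G(-1)=\zeta/\mathrm{sd}(\zeta)$ gives (2.b) and the conditions on $G$ in (3.b). The ratio $\operatorname{Cov}(\eta,G)/h$ is proportional to $f/x$ and thus injective, which gives (2.a).

For $C^2$ paths take $p=1$ and $f=x^2$. For the natural spline with at least three knots, including the reference period, $Z$ is a combination of $x$ and $x^3$ on $[0,1]$. Take $p=2$, and let $f$ satisfy $f(0)=f'(0)=0$ and $f''(x)=(1-|x-1|)_+$.

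## B Proofs of Theorems

### B.1 Proof of Theorem 2.1: Exact Null Hypothesis of the One-Sided Test

**First**, by Lemma A.1 the concave function $s\mapsto\log F_u(s\mu)$ has value $\log\alpha$ and slope $\kappa\int\mu\,d\nu^*$ at zero. It lies below its tangent, which proves (a) and the "if" part of (b). If the slope is positive, then $F_u(s\mu)>\alpha$ for all small $s>0$. This proves the converse.

**Second**, (a) and $F_u(0)=\alpha$ give $S(\nu^*,u)=\alpha$. If $\nu\ne\nu^*$, some continuous $\mu$ has $\int\mu\,d\nu<\int\mu\,d\nu^*$. Subtracting a constant, we may assume $\int\mu\,d\nu=0$. Then (b) gives $S(\nu,u)>\alpha$.

**Finally**, let $N=\kappa\{G(\nu^*)-\mathbb E[G(\nu^*)\mid G(\nu)]\}$ and $f(t)=\operatorname{Cov}(N,G(t))$. Then $\int f\,d\nu=0$ and $\kappa\int f\,d\nu^*=\operatorname{Var}N$. By the Cameron–Martin formula,

$$
F_u(sf)=\alpha\,\mathbb E\big[\exp(sN-s^2\operatorname{Var}N/2)\ \big|\ \min G>u\big].
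$$

Differentiating at $s=0$ and comparing with Lemma A.1(b) gives $\mathbb E[N\mid\min G>u]=\operatorname{Var}N$. Jensen's inequality at $s=1$ then yields $F_u(f)\ge\alpha\exp(\operatorname{Var}N/2)$. ∎

### B.2 Proof of Theorem 2.2: Exact Asymptotic Size

**First**, put $G_n^\pm=u+(\pm Z_n-\widehat u_n\widehat\sigma_n)/\sigma$. Both processes converge in law to $G$. Rule (1) reads

$$
G_n^++\sqrt n(\beta-\Delta_\ell)/\sigma>u\quad\text{and}\quad G_n^-+\sqrt n(\Delta_u-\beta)/\sigma>u .
$$

For either sign, take a Skorokhod coupling with $\|G_n^\pm-G\|_\infty\to0$ almost surely. For every $\epsilon>0$, the probability $P(G_n^\pm+\mu>u)$ lies between $F_u(\mu-\epsilon)-o(1)$ and $F_u(\mu+\epsilon)+o(1)$, with remainders free of $\mu$. By Lemma A.1(a),

$$
\sup_{\mu\in C(\mathcal T)}\big|P(G_n^\pm+\mu>u)-F_u(\mu)\big|\to0 .
$$

**Second**, under $H_0(w)$ one of the two standardized gaps has a nonpositive $\nu_w$-integral. Keeping only that inequality gives $\operatorname{Size}_n(\mathcal W)\le\sup_{w\in\mathcal W}S(\nu_w,u)+o(1)$.

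**Finally**, fix $w\in\mathcal W$, $\epsilon>0$ and $\mu$ with $\int\mu\,d\nu_w\le0$. Choose a polynomial $d$ with $\sigma(\mu-\epsilon)<d<\sigma\mu$ on $\mathcal T$, and set $\beta_n=\Delta_\ell+d/\sqrt n$ there. Since $-1\notin\mathcal T$, this extends to an admissible parameter, which lies in $H_0(w)$. The upper standardized gap diverges uniformly. So the probability of (1) tends to $F_u(d/\sigma)\ge F_u(\mu-\epsilon)$. Let $\epsilon\to0$ and take suprema over $\mu$ and $w$. ∎

### B.3 Proof of Theorem 2.3: No Average Is Validated

**First**, write $x=|t+1|$. The centered Gaussian family $(G(t)-G(-1))/x^p$ is almost surely bounded, so its variances are bounded. Hence $h(t)-h(-1)=O(x^p)$ and $\operatorname{Cov}(\eta,G(t))=O(x^p)$.

Let $W(t)=V_u(-1)-V_u(t)$. By (A.1), $W$ is an affine function of $G$ and is $O(x^p)$ almost surely. Moreover,

$$
f(t):=\operatorname{Cov}(\eta,W(t))=\operatorname{Cov}(\eta,G(t))/h(t)
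$$

lies between two positive multiples of $x^p$. Write $W=W_0+\eta f$ with $W_0$ independent of $\eta$. Then $B=\sup_{t\ne-1}|W_0(t)|/f(t)$ is almost surely finite and independent of $\eta$. The event $\eta>B$ has positive probability, and on it $W(t)>0$ for all $t\neq-1$. Thus $P(\tau_u=-1)>0$, and (A.2) gives (a).

**Second**, for $K>0$ let $\mu_K=\min(d/\sigma,K)$, with $\mu_K(-1)=K$. Since $d/\sigma\to+\infty$ at $-1$, these functions are continuous and bounded below uniformly in $K$. By (a), $\int\mu_K\,d\nu^*>0$ for large $K$. Fix such a $K$. Lemma A.1(b) gives $F_u(s\mu_K)>\alpha$ for all small $s>0$. The event $G+s\mu_K>u$ implies $Z+sd>u\sigma$, including at $t=-1$, where the inequality reads $sd(-1)>0$. This proves (b).

**Finally**, since $w(\{-1\})=0$, there is a polynomial $d$ with $d(-1)>0$ and $\int d\,dw<0$. By (b), we may rescale it so that $P(Z+d>u\sigma)>\alpha$. Choose smooth functions $\chi_n$ with values in $[0,1]$ and $\chi_n(-1)=1$, whose supports shrink to $\{-1\}$ so fast that $\sqrt n\int\chi_n\,dw\to0$. Put

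$$
\beta_n=\Delta_\ell+\frac d{\sqrt n}+\Big(|\Delta_\ell(-1)|-\frac{d(-1)}{\sqrt n}\Big)\chi_n .
$$

Then $\beta_n(-1)=0$. For large $n$, we have $\beta_n\in H_0(w)$ and $\sqrt n(\beta_n-\Delta_\ell)\ge d$. Since $\Delta_u(-1)>0$, the gap $\Delta_u-\beta_n$ is eventually bounded below by a positive constant. The upper inequality in (1) therefore holds with probability tending to one. The lower inequality holds whenever $Z_n+d-\widehat u_n\widehat\sigma_n>0$. The portmanteau theorem for open sets gives (c). ∎

### B.4 Proof of Theorem 3.1: Uniform Size Formula

Write $a_m=\sqrt{2\log m}$ and $a=a_k$. Let $\xi=-e_0$ and $y_j=(e_j-r_je_0)/\sqrt{1-r_j^2}$. Each $y_j$ is standard normal, the sequence $(y_j)$ is independent of $\xi$, and

$$
X_j:=\sqrt2\,G_j=\sqrt{1+r_j}\,y_j+\sqrt{1-r_j}\,\xi .
$$

Put $v_k=-\sqrt2u_k$. Since $G$ and $-G$ have the same law,

$$
P(\max X<v_k)=\alpha,\qquad S(\nu,u_k)=\sup\Big\{P(X<b):\sum_j\nu_jb_j\le v_k\Big\}. \tag{B.1}
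$$

Given $\nu$, let $\ell_j=\sqrt{2\log(1/\nu_j)}\in[0,\infty]$, $\delta_j=(a-\ell_j)_+$ and $\Gamma_k^+=\sum_j\nu_j\delta_j$. From $(\ell_j-a)_+\le(\ell_j^2-a^2)_+/(2a)$ we get

$$
0\le\Gamma_k^+-\Gamma_k(\nu)\le\frac1a\sum_{j:\,\nu_j>0}\nu_j\log_+\frac1{k\nu_j}\le\frac1a . \tag{B.2}
$$

We need two lemmas. The first bounds the maximum over an arbitrary set of lags from below. The second constructs a nearly least favorable boundary.

**Lemma B.1.** For each $\gamma\in(0,1)$, uniformly over nonempty $A\subset\{1,\dots,k\}$ with $m=|A|$,

$$
P\Big(\max_{j\in A}X_j\ge\xi+a_m-\gamma(a-a_m)-\gamma\Big)\to1 .
$$

*Proof.* **First**, suppose that $a_m\le\gamma a/4$. The threshold is then at most $\xi-\gamma a/2$. Since $\operatorname{Var}(X_j-\xi)\le6$, any single $j\in A$ suffices.

**Second**, suppose that $a_m>\gamma a/4$. Let $L=\lceil\exp(\gamma^2a/16)\rceil$ and $\rho=\sup_{j\ge L}|r_j|$. Assumption (4) gives $a\rho\to0$. Let $A'$ consist of the $L$-th, $2L$-th, … smallest elements of $A$. These are all at least $L$ and at least $L$ apart. Their number $m'=\lfloor m/L\rfloor$ tends to infinity uniformly, because $\log m>\gamma^2a^2/32$. For large $k$ we have $m'\ge m/(2L)$, and so

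$$
a_{m'}\ge\frac{a_{m'}^2}{a_m}\ge a_m-\frac{2\log(2L)}{a_m}\ge a_m-\frac\gamma2-o(1).
$$

**Finally**, for large $k$ the correlations among $(y_j)_{j\in A'}$ are at most $(\rho+\rho^2)/(1-\rho^2)\le2\rho$. By Slepian's inequality, $\max_{A'}y_j$ stochastically dominates

$$
\sqrt{1-2\rho}\max_{1\le i\le m'}N_i+\sqrt{2\rho}\,N_0=a_{m'}+o_P(1),
$$

where the $N_i$ are independent standard normals. When $\max_{A'}y_j>0$, we have $\max_AX_j\ge(1-\rho)\max_{A'}y_j+\xi-\rho|\xi|$. Since $a\rho\to0$, it follows that $\max_AX_j\ge\xi+a_m-\gamma$ with probability tending to one uniformly. ∎

**Lemma B.2.** Fix $\gamma\in(0,1)$ and $x\in\mathbb R$, and let $b_j=a+x+\gamma-(1-\gamma)\delta_j$. Then $\liminf_k\inf_\nu P(X<b)\ge\Phi(x)$.

*Proof.* **First**, let $c_j=a-\delta_j=\min(a,\ell_j)$. Then

$$
b_j=c_j+\gamma\delta_j+\gamma+x,\qquad\gamma a\le c_j+\gamma\delta_j\le a,\qquad\sum_j\exp(-c_j^2/2)=\sum_j\max(k^{-1},\nu_j)\le2 .
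$$

**Second**, let $L=\lceil\exp(a)\rceil$. For large $k$, the probability that $X_j\ge b_j$ for some $j<L$ is at most $L\exp(-(\gamma a+x)^2/4)$, which tends to zero.

**Finally**, $a\sup_{j\ge L}|r_j|\to0$. Fix $K>|x|$. For large $k$, on the event $-K\le\xi\le x$, the inequality $X_j\ge b_j$ with $j\ge L$ implies $y_j\ge c_j+\gamma\delta_j+\gamma/2$. The union of the latter events has probability at most

$$
\sum_j\exp\big(-c_j^2/2-\gamma^2a/2\big)\le2\exp(-\gamma^2a/2)\to0 .
$$

Thus $P(X<b)\ge\Phi(x)-\Phi(-K)-o(1)$ uniformly in $\nu$. Let $K\to\infty$. ∎

*Proof of Theorem 3.1.* **First**, apply Lemma B.1 to the full set of lags and Lemma B.2 to uniform $\nu$, for which all $\delta_j$ vanish. Letting $\gamma\to0$ gives

$$
P(\max X<a+x)\to\Phi(x)\quad\text{for every }x. \tag{B.3}
$$

Hence $v_k=a-z+o(1)$, which is the first claim. For the second, by (B.2) it suffices to consider a subsequence of weights $\nu=\nu^{(k)}$ along which $\Gamma_k^+\to\Gamma\in[0,\infty]$. We must show that $S(\nu,u_k)\to\Phi(\Gamma-z)$.

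**Second**, we prove the lower bound. Let $x<\Gamma-z$, and take $\gamma$ so small that $x+\gamma-(1-\gamma)\Gamma<-z$. For large $k$, the boundary of Lemma B.2 satisfies

$$
\sum_j\nu_jb_j=a+x+\gamma-(1-\gamma)\Gamma_k^+\le v_k .
$$

By (B.1), $\liminf S(\nu,u_k)\ge\Phi(x)$. This also settles the case $\Gamma=\infty$.

**Third**, let $\Gamma<\infty$. Suppose that along a further subsequence some $b$ feasible in (B.1) has $P(X<b)\ge\Phi(x)+\epsilon$, for fixed $x$ and $\epsilon>0$. The upper bound follows if we show that $x\le\Gamma-z$.

Order the boundary as $b_{(1)}\le\dots\le b_{(k)}$, and apply the same permutation to $\nu$, $\ell$ and $\delta$. Fix $\gamma\in(0,1)$. For large $k$ and all $m$,

$$
b_{(m)}\ge a+x-\gamma-(1+\gamma)(a-a_m). \tag{B.4}
$$

Indeed, suppose that (B.4) failed for some $m$. Lemma B.1, applied to the $m$ lags with the smallest boundary values, would then give $P(X<b)\le P(\xi<x)+o(1)$, a contradiction.

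**Fourth**, call $m$ regular if $\delta_{(m)}\ge(1-\gamma)(a-a_m)-\gamma$. The regular indices contribute at most $(\Gamma_k^++\gamma)/(1-\gamma)$ to the sum $\sum_m\nu_{(m)}(a-a_m)$. For any other index,

$$
\ell_{(m)}\ge a-\delta_{(m)}>a_m+\gamma(a-a_m)+\gamma .
$$

Since $a_m+\gamma(a-a_m)\ge\max(a_m,\gamma a)$, this gives

$$
\nu_{(m)}=\exp(-\ell_{(m)}^2/2)\le m^{-1}\exp(-\gamma^2a).
$$

These indices therefore contribute at most $a(1+\log k)\exp(-\gamma^2a)$, which tends to zero because $\log k=a^2/2$.

**Finally**, averaging (B.4) with the weights $\nu_{(m)}$ gives

$$
a-z+o(1)=v_k\ge\sum_j\nu_jb_j\ge a+x-\gamma-\frac{1+\gamma}{1-\gamma}(\Gamma+\gamma)-o(1).
$$

Letting $k\to\infty$ and then $\gamma\to0$ yields $x\le\Gamma-z$. ∎

### B.5 Proof of Theorem 3.2: Asymptotic Optimality

**First**, we prove (b). Let $A$ consist of the $m$ lags $j$ for which $j/k$ is closest to a fixed minimizer of $g$. The mean of $d_j$ over $A$ tends to $g_0$, since $m/k\to0$. The mean of $r_j$ over $A$ tends to zero, since $m\to\infty$. Hence

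$$
s:=\frac{\sum_{j\in A}d_j}{\sum_{j\in A}(1-r_j)}\to g_0 .
$$

The vector $d'_j=d_j-s(1-r_j)$ sums to zero over $A$, so it satisfies (4). As $1-r_j=\operatorname{Cov}(\xi,Z_j)$ with $\xi=-e_0$, the Mahalanobis distance between $d$ and $d'$ is $s\cdot\mathrm{sd}(\mathbb E[\xi\mid Z])\le s$. By the Neyman–Pearson lemma, a test with rejection probability at most $\alpha+o(1)$ at $d'$ has power at most $\Phi(s-z)+o(1)$ at $d$.

**Second**, the size statement in (a) is Corollary 3.1. In the notation of Section B.4, the power equals

$$
P\big(X_j<v_k+d_j/\sqrt{1-r_j}\ \text{ for all }j\big).
$$

Given $\gamma>0$, choose $J$ such that $g_0/\sqrt{1-r_j}\ge g_0-\gamma$ for $j>J$. By (B.3) and $v_k\to\infty$, the power is at least

$$
P(\max X<v_k+g_0-\gamma)-P\big(\max_{j\le J}X_j\ge v_k\big)\to\Phi(g_0-\gamma-z).
$$

Letting $\gamma\to0$ and using (b) proves (a).

**Finally**, a stationary Gaussian sequence with $r_j\to0$ is ergodic, so its empirical distribution function converges uniformly to $\Phi$ almost surely. The fraction of lags $j\le k$ with $e_j<e_0-\max g$ therefore tends to $\Phi(e_0-\max g)>0$. At each of these lags $U_j<0$. Since $m/k\to0$, at least $m$ of the $U_j$ are negative with probability tending to one. This proves (c). ∎

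## C Proofs of Corollaries

### C.1 Proofs of Corollaries 2.1 and 2.2

**First**, let $A\subset\mathcal T$ be closed and nonempty, and put $\alpha_A=P(\min_AG>u)$. Let $\nu_A^*$ be the measure (2) for the window $A$ at level $\alpha_A$. We claim that

$$
S(\nu_A^*,u)=\alpha_A. \tag{C.1}
$$

Dropping the constraints outside $A$ and applying Theorem 2.1(a) on $A$ gives "$\le$". For "$\ge$", take $\mu=K\operatorname{dist}(\cdot,A)$. By continuity and compactness, the events $\{G+\mu>u\}$ increase to $\{\min_AG>u\}$ as $K\to\infty$.

**Second**, the map $w\mapsto\nu_w$ is a bijection. The first statement of Corollary 2.1 thus follows from Theorems 2.1(c) and 2.2. For a singleton $A$, (C.1) gives the size $\bar\Phi(u)$. If $\mathcal T$ has more than one point, (2.a) implies $\alpha=P(\min G>u^{\inf})<\bar\Phi(u^{\inf})$.

**Finally**, let $Z$ be exchangeable. Then $\sigma$ is constant, so $\nu_w=w$. By symmetry, $\nu_A^*$ is uniform on $A$. Corollary 2.2 follows from (C.1) and Theorem 2.2. ∎

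### C.2 Proof of Corollary 3.1

**First**, the $\sigma_j$ are bounded above and away from zero. Hence there is a constant $C\ge1$ such that, for $w\in\mathcal W_m$, all nonzero weights of $\nu_w$ lie in $[1/(Cm),C/m]$. For these weights $|\ell_j^2-a_m^2|\le2\log C$.

**Second**, if $a_m\ge a/2$, this gives $\Gamma_k(\nu_w)=a-a_m+O(1/a)$. If $a_m<a/2$, both $\Gamma_k(\nu_w)$ and $a-a_m$ are at least $a/2-\sqrt{2\log C}$, which diverges. In either case Theorem 3.1 gives the stated formula.

**Finally**, the remaining statements follow from the identity $a-a_m=2\log(k/m)/(a+a_m)$. ∎
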